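# A polynomial approximate local optimality condition for degenerate concave piecewise linear network flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local optimality in the concave piecewise linear network flow problem (CPLNFP) can be checked in polynomial time at a nondegenerate vertex, but the check is coNP-hard at a degenerate one. This paper asks how much the slopes must be allowed to change for the hardness to disappear, and shows that any fixed fraction of their jumps is enough. Given rational data, any feasible flow and $0<\varepsilon\le1$, a deterministic algorithm either finds a descent cycle or establishes that the flow is locally optimal once the slope jumps at it are multiplied by $1-\varepsilon$. The running time is $2^{O(\varepsilon^{-13})}$ times a polynomial whose degree is large but independent of $\varepsilon$. The same method approximates the cost tolerance of an optimal linear flow within a factor $1+\varepsilon$. Under the exponential time hypothesis, the dependence on $\varepsilon$ cannot be reduced to $2^{o(1/\varepsilon)}$. Unless P = NP, the approximation scheme does not extend to all totally unimodular constraints.

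**Keywords:** concave piecewise linear; network flow problem; local optimality condition; degeneracy; approximation scheme

**Mathematics Subject Classification:** 90C35, 90C26, 68W25

## 1. Introduction

Concave arc costs describe economies of scale in transportation, location and inventory models. Let $G=(N,A)$ be a directed network without loops, with $n$ nodes, $m$ arcs, supplies $b_i$ and capacities $u_e>0$. The concave piecewise linear network flow problem (CPLNFP) is

$$
\begin{aligned}
\min\ & f(x)=\sum_{e\in A}f_e(x_e)\\
\text{s.t. }& \sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=b_i,\quad \forall i\in N,\\
&0\le x_e\le u_e,\quad\forall e\in A,
\end{aligned}\tag{1.1}
$$

where each $f_e$ is continuous, concave and piecewise linear. All data are rational. Since (1.1) is NP-hard, local methods are widely used [1, 2], and they need a test for local optimality.

An arc is *active* at a flow $v$ if $v_e$ is a breakpoint of $f_e$ in $(0,u_e)$. Choosing the left or the right slope on each of the $m_1$ active arcs gives $2^{m_1}$ linear network flow problems (NFPs). The flow is locally optimal exactly when it solves all of them. Nie, Wang and Huang [3] showed that at a nondegenerate vertex this can be decided in polynomial time, by computing the worst reduced cost of each nonbasis arc. They left degenerate vertices for further study.

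For the exact test, known results on graphs describe what happens. In the residual network an active arc can be traversed in either direction, but a descent cycle cannot use both. This is the negative cycle problem in mixed graphs, which Arkin and Papadimitriou [4] proved NP-complete. Király [5] solved it in time $O(2^kn^4)$, where, in our terms, $k$ counts the components formed by the active arcs. For general piecewise affine functions, even approximate stationarity is hard to test [6, 7].

These results do not say whether the difficulty in a network is robust or is confined to flows that are barely optimal or barely nonoptimal. We therefore consider the following question.

*By what factor can the slope jumps at a flow be multiplied before the flow ceases to be locally optimal, and can this factor be estimated in polynomial time?*

We call this factor the *margin* of the flow. It is a counterpart of the cost tolerance in the sensitivity analysis of linear programs [8], and local optimality means that it is at least one.

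In this paper we approximate the margin within a factor $1+\varepsilon$, in polynomial time for every fixed $\varepsilon>0$. There is no restriction on the degeneracy, the number of active arcs or the shape of the network. We know of no earlier polynomial approximation within any constant factor.

The main step is an additive approximation scheme for the minimum mean weight of a directed cycle with more than a prescribed number of arcs. Without the length restriction, that problem is polynomial [9], also in bidirected graphs [10], and earlier approximation algorithms such as [11] aim at greater speed. Excluding cycles of two arcs already makes it NP-hard [4, 5]. Our proof uses the roundtrip distance of digraphs [12] and the idea of representative families, which originates in algorithms for long paths and cycles [13, 14].

Section 2 introduces the notation and tools. Section 3 gives the condition and its proof. The lower bounds are proved in Appendix A.

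## 2. Preliminaries

### 2.1. Basic concepts

Fix a feasible flow $v$. For an active arc, write the left and right slopes of $f_e$ at $v_e$ as $c_e+\delta_e$ and $c_e-\delta_e$, where $\delta_e>0$. For any other arc, let $c_e$ be the slope at $v_e$ and put $\delta_e=0$. For feasible $x$ near $v$,

$$
f(x)-f(v)=\sum_{e\in A}c_e(x_e-v_e)-\sum_{e\in A}\delta_e|x_e-v_e|.\tag{2.1}
$$

**Definition 1.** *For $t\ge0$ and $\sigma\in\{-1,1\}^A$, let $P(\sigma,t)$ be the linear NFP with the constraints of (1.1) and unit costs $c_e+t\sigma_e\delta_e$. The problem with $t=0$ is the mean problem. If $v$ solves the mean problem, its margin is*

$$
\tau(v)=\sup\{t\ge0\mid v\text{ solves }P(\sigma,t)\text{ for every }\sigma\}.
$$

The problems $P(\sigma,1)$ are the $2^{m_1}$ linear NFPs of [3].

**Definition 2.** *A feasible cycle $C$ is a cycle of the underlying undirected network, without repeated nodes or arcs, oriented so that $v_e<u_e$ on its forward arcs and $v_e>0$ on its backward arcs. We put*

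$$
c(C)=\sum_{e\text{ forward}}c_e-\sum_{e\text{ backward}}c_e,\qquad \delta(C)=\sum_{e\in C}\delta_e.
$$

*It is a descent cycle if $c(C)<\delta(C)$.*

By (2.1), sending a small amount of flow around a descent cycle decreases $f$.

**Property 1.** *The flow $v$ solves $P(\sigma,t)$ for every $\sigma$ if and only if $c(C)\ge t\delta(C)$ for every feasible cycle $C$. It is locally optimal if and only if this holds for $t=1$. If $v$ solves the mean problem, then*

$$
\tau(v)=\min\{c(C)/\delta(C)\mid C\text{ feasible},\ \delta(C)>0\},\tag{2.2}
$$

*where the minimum of the empty set is $\infty$.*

*Proof.* A flow solves a linear NFP exactly when no feasible cycle has negative cost [15]. The least cost of $C$ over all $\sigma$ is $c(C)-t\delta(C)$. This gives the first assertion and (2.2). The right side of (2.1) equals $\min_\sigma\sum_e(c_e+\sigma_e\delta_e)(x_e-v_e)$, which gives the second assertion. □

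**Example 1.** Take three nodes. The arc $(1,2)$ has capacity 2, flow 1 and cost $1-|x-1|$. The arcs $(1,3),(2,3),(3,1),(3,2)$ have capacity 1, flow 0 and unit cost 1. With the supplies determined by this flow, it is a degenerate vertex. Both feasible cycles through the active arc have $c(C)=2$ and $\delta(C)=1$, so $\tau(v)=2$.

A basis consists of $(1,2)$ and one more arc. If that arc enters node 3, the other arc entering node 3 has worst reduced cost $-t$ over the problems $P(\sigma,t)$. The same holds for the arcs leaving node 3. Thus every basis fails the reduced cost test for every $t>0$, and no choice of basis approximates the margin.

### 2.2. Walks and representative families

Let $H$ be a digraph without loops or parallel arcs, with arc weights $w$. Opposite arcs are allowed. Walks, paths and cycles of $H$ are directed, and paths and cycles have no repeated nodes. A walk $W=(W_0,\dots,W_M)$ has length $|W|=M$ and weight $w(W)$. Its indices are called *positions*.

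The *roundtrip distance* $d(x,y)$ is the least length of a closed walk through $x$ and $y$, or $\infty$ if there is none. It ignores the weights. It is symmetric, satisfies the triangle inequality, and vanishes exactly when $x=y$. For a set $X$ of nodes, put $d(X,y)=\min_{x\in X}d(x,y)$.

*Loop erasure* reads the arcs of a walk in order and maintains a current path. Whenever a new arc ends on this path, the cycle that it closes is erased. If the walk is closed, the erased cycles partition its arcs.

For an erased cycle $Z$, let $J(Z)=[x,y]$ run from the position where its first arc starts to the position where its last arc ends. Call $\beta(Z)=W_x=W_y$ its *base*. An arc in $J(Z)$ that is not in $Z$ was erased while the first arc of $Z$ remained on the current path. It therefore belongs to a cycle $Z'$ with

$$
J(Z')=[x',y'],\qquad x<x'<y'<y.\tag{2.3}
$$

Inclusion of intervals thus makes the erased cycles into a rooted forest. The arcs of $Z$ are those of $J(Z)$ outside the intervals of its children. Each child spans a closed subwalk, so its base lies on $Z$.

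The next lemma adapts the branching construction of Monien [13] from disjointness to distance.

**Lemma 1.** *Let $\mathcal F$ be a finite family of walks. Suppose that each $W\in\mathcal F$ comes with node sets $X_1(W),\dots,X_q(W)$ of size at most $p$, and let $R_1,\dots,R_q\ge0$. There is a subfamily $\mathcal F'$ of size at most $(pq+1)^q$ with the following property. Whenever $W\in\mathcal F$ and nodes $y_1,\dots,y_q$ satisfy*

$$
d(X_k(W),y_k)>3R_k,\quad\forall k,
$$

*some $W'\in\mathcal F'$ satisfies $w(W')\le w(W)$ and $d(X_k(W'),y_k)>R_k$ for all $k$. The subfamily can be computed with at most $(pq+1)^q$ scans of $\mathcal F$.*

*Proof.* Build a search tree whose states consist of a set $K\subseteq\{1,\dots,q\}$ and a node $z_k$ for each $k\in K$. The root has $K=\emptyset$. At a state, choose a walk $W'$ of least weight among those with

$$
d(X_k(W'),z_k)>2R_k,\quad\forall k\in K.\tag{2.4}
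$$

If none exists, the state is a leaf. Otherwise put $W'$ in $\mathcal F'$. For each $k\notin K$ and $z\in X_k(W')$, create a child by adding $k$ to $K$ with $z_k=z$. The tree has depth at most $q$ and at most $(pq+1)^q$ states.

Given $W$ and the $y_k$, we descend from the root, maintaining $d(z_k,y_k)\le R_k$ for $k\in K$. By the triangle inequality $W$ satisfies (2.4), so the chosen $W'$ exists and $w(W')\le w(W)$. The triangle inequality also gives $d(X_k(W'),y_k)>R_k$ for $k\in K$. If this inequality fails for some $k\notin K$, move to a child with $d(z_k,y_k)\le R_k$. After at most $q$ moves, it holds for every $k$. □

## 3. The polynomial approximate local optimality condition

We first state the result on the margin and reduce it to a problem on long cycles. We then solve that problem and derive the local optimality test.

### 3.1. Approximation of the margin

**Theorem 1.** *Let $v$ be a rational feasible flow that solves the mean problem, and let $\varepsilon\in(0,1]$ be rational. A deterministic algorithm either reports correctly that $\tau(v)=\infty$ or finds a feasible cycle $C$ with $\delta(C)>0$ and*

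$$
\tau(v)\le c(C)/\delta(C)\le(1+\varepsilon)\tau(v).
$$

*Its running time is $2^{O(\varepsilon^{-13})}$ times a polynomial in the input size, of degree independent of $\varepsilon$.*

Given an integer $\lambda\ge2$, call a cycle *long* if it has more than $\lambda$ arcs and *short* otherwise. The following result is proved in Section 3.2.

**Theorem 2.** *Let $H$ have rational weights in $[-1,1]$, and let $\varepsilon\in(0,1]$ be rational. A deterministic algorithm either returns a long cycle of negative weight or reports failure. It returns a cycle whenever some long cycle $C$ has $w(C)\le-\varepsilon|C|$. Its running time is $2^{O((\lambda/\varepsilon)^{13})}$ times a polynomial in the input size, of degree independent of $\lambda$ and $\varepsilon$.*

One can apply Theorem 2 with accuracy $\varepsilon/6$ to the weights $(w-\mu)/3$, for all multiples $\mu$ of $\varepsilon/2$ in $[-1,2]$. This approximates the minimum mean weight of a long cycle within an additive error $\varepsilon$.

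*Proof of Theorem 1.* Put $\eta=\varepsilon/3$. An arc $e$ has a forward residual direction if $v_e<u_e$ and a backward one if $v_e>0$. Since $v$ solves the mean problem, we can compute node prices for which every residual direction $a$ has reduced cost $r_a\ge0$ [15]. Along a feasible cycle $C$, these costs sum to $c(C)$. If an arc has both directions, both reduced costs are zero.

Fix $t>0$. We describe a procedure that returns only cycles with $c(C)<t\delta(C)$, and that returns one whenever $t\ge(1+\eta)\tau(v)$.

For each positive value $\Delta$ among the $\delta_e$, put $\theta=\eta\Delta/(20n)$. Retain the residual directions $a$ of arcs $e$ for which $\delta_e\le\Delta$ and $r_a\le tn\Delta$. Form a digraph $H$ by replacing each retained direction with a path consisting of

- $\lceil r_a/(t\theta)\rceil$ arcs of weight $1$;
- $\lfloor\delta_e/\theta\rfloor$ arcs of weight $-1$;
- two arcs of weight $0$.

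When $e$ has both directions, the second path is the reverse of the first, on the same nodes and with the same weights. Apart from this, the paths have disjoint interiors. Then $H$ has $O(mn^2/\eta)$ nodes. A cycle of $H$ with more than two arcs cannot turn back inside one of these paths. Such cycles therefore correspond exactly to the feasible cycles made of retained directions.

Apply Theorem 2 to $H$ with $\lambda=2$ and accuracy $\eta/8$. By the directions of rounding, a negative long cycle of $H$ gives a feasible cycle with $c(C)<t\delta(C)$.

Suppose that $t\ge(1+\eta)\tau(v)$. Let $C^*$ attain (2.2), and consider the run with $\Delta=\max_{e\in C^*}\delta_e$. The cycle has at most $n$ arcs and $c(C^*)\le tn\Delta$, so it is retained. Put $Y=\delta(C^*)/\theta\ge20n/\eta$. The corresponding cycle of $H$ has length at most $2Y+3n\le3Y$ and weight at most

$$
\frac{Y}{1+\eta}-Y+2n\le-\frac{\eta Y}{2}+\frac{\eta Y}{10}=-\frac{2\eta Y}{5}.
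$$

Its mean weight is at most $-2\eta/15<-\eta/8$, so the procedure returns a cycle.

Finally, scale $c$ and $\delta$ to integers by a common factor, and put $U=1+\sum_e(|c_e|+\delta_e)$. Every nonzero ratio in (2.2) lies in $[1/U,U]$. Run the procedure for $t=(1+\eta)^k/U$, $k=0,1,\dots$, up to the first value that is at least $2U$, and keep the best cycle.

If no cycle is found, then $\tau(v)=\infty$. If $\tau(v)=0$, the first run returns a ratio below $1/U$, which is zero. Otherwise the first $t\ge(1+\eta)\tau(v)$ gives a ratio below $(1+\eta)^2\tau(v)\le(1+\varepsilon)\tau(v)$. Theorem 2 is applied $O(m\varepsilon^{-1}\log(2U))$ times. □

The proof uses nothing about $\delta$ except $\delta\ge0$, so it also applies to linear costs.

**Corollary 1.** *Let $v$ solve a linear NFP with costs $c_e$, and let $\delta_e\ge0$ be given on all arcs, with all data rational. Consider the supremum of those $t$ for which $v$ stays optimal under all simultaneous changes $|c'_e-c_e|\le t\delta_e$. It can be approximated within a factor $1+\varepsilon$, or recognized as infinite, in the time of Theorem 1.*

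### 3.2. A strategy to obtain a long negative cycle

A closed walk of small weight is easy to find, but its weight may come entirely from short cycles. We shall require certain pairs of positions of the walk to be far apart in the roundtrip distance. These requirements will force the short cycles to be few. Only a small number of them will cross any division of the walk, which permits dynamic programming.

Let $H$ have $n_H$ nodes. Put $B=243$ and $g=\lceil20\lambda/\varepsilon\rceil$. Let $L$ and $D$ be the least positive integers with $B^L\ge n_H$ and $27^D\ge2Bg^3L$, and put $\Lambda=2Bg^29^D$. Since $B=27\cdot9$,

$$
B^D\ge gL\Lambda,\qquad \Lambda\ge\max\{4B,g\},\qquad \Lambda=O(g^4L^{2/3}),\qquad D=O(\log(gL)).\tag{3.1}
$$

We first show that there is a good walk whose positions are well separated.

**Lemma 2.** *Suppose that a long cycle $C$ has $w(C)\le-\varepsilon|C|$. Then there is a walk $Q$ of length $M$, with $\lambda<M\le n_H$, such that $w(Q)\le-\varepsilon M/2$, $d(Q_0,Q_M)<M/g$, and*

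$$
d(Q_i,Q_j)\ge(j-i)/g\qquad\text{for }0\le i<j\le M,\ (i,j)\ne(0,M).\tag{3.2}
$$

*Proof.* Write $C$ as a closed walk. Choose a shortest subwalk, of length $k\ge1$, whose ends have roundtrip distance less than $k/g$. One exists because the whole walk is closed. Record this subwalk as a *piece*, and replace it by a path with the fewest arcs from its first node to its last. This inserts fewer than $k/g$ arcs. Repeat until no arcs remain.

Let $z$ be the total number of inserted arcs. Each original or inserted arc ends up in exactly one piece, so the pieces have total length $|C|+z$. Hence $z\le(|C|+z)/g$, which gives

$$
z\le|C|/(g-1)\le\varepsilon|C|/(19\lambda).
$$

A piece of length at most $\lambda$ is closed, because $\lambda/g<1$. It is shorter than $C$, so it contains an inserted arc. These pieces therefore have total length at most $\lambda z$. Summing over the other pieces,

$$
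\sum_{|Q|>\lambda}\Big(w(Q)+\frac\varepsilon2|Q|\Big)\le-\varepsilon|C|+z+\lambda z+\frac\varepsilon2(|C|+z)\le-\frac\varepsilon2|C|+2\lambda z<0.
$$

Choose a piece $Q$ whose term is negative. It satisfies (3.2) by its minimality when it was recorded. In particular, $Q_0,\dots,Q_{M-1}$ are distinct, so $M\le n_H$. □

Fix $M$ with $\lambda<M\le n_H$. The *blocks of level* $\ell\ge0$ are the intervals

$$
[kB^\ell,\ \min\{(k+1)B^\ell,M\}],\qquad k=0,1,\dots,\quad kB^\ell<M.
$$

A block of level $\ell\ge1$ is a union of at most $B$ blocks of level $\ell-1$. The only block of level $L$ is $[0,M]$.

**Definition 3.** *For an integer $s\ge0$, a test of scale $s$ is a pair of positions $i<j$, other than $(0,M)$, such that:*

1. *$i$ and $j$ are multiples of $B^s$;*
2. *they lie in a common block of level $s+D$;*
3. *$j-i\le\Lambda B^s$, and $j-i>\Lambda B^{s-1}/2$ if $s\ge1$.*

*Put $\rho_0=0$ and $\rho_s=gB^s$ for $s\ge1$. A walk $W$ passes the test with factor $\kappa$ if $d(W_i,W_j)>\kappa\rho_s$.*

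The walk of Lemma 2 passes all tests with factor $9^D$. For $s=0$ this is immediate from (3.2). For $s\ge1$ we have $(j-i)/g>\Lambda B^{s-1}/(2g)=9^D\rho_s$. The next lemma needs only factor 1, and the difference will pay for the repeated use of Lemma 1.

**Lemma 3.** *If a walk $W$ of length $M$ passes all tests with factor 1, its loop erasure produces at most $6M/g$ short cycles.*

*Proof.* If $M\le\Lambda$, then $M\le B^D$, and every pair other than $(0,M)$ is a test of scale 0. Thus $W$ is a path or a long cycle, and there is nothing to prove. Assume that $M>\Lambda\ge g$. We bound the number of all erased cycles.

**Step 1: Exceptional cycles.** The *scale* of an erased cycle $Z$ with $J(Z)=[x,y]$ is the least $s\ge0$ with $y-x\le\Lambda B^s$. Call $Z$ *exceptional* if $J(Z)=[0,M]$ or if $J(Z)$ lies in no block of level $s+D$. Call it *ordinary* otherwise.

At most one cycle is exceptional for the first reason. If $Z$ is exceptional for the second, then $x$ is among the $\Lambda B^s$ positions preceding a multiple of $B^{s+D}$ in $(0,M)$. Distinct cycles have distinct $x$, so each scale contributes at most $M\Lambda/B^D$ such cycles. Only scales with $s+D<L$ contribute. By (3.1), there are at most $1+M/g\le2M/g$ exceptional cycles.

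**Step 2: Charges.** We use the standard long-path decomposition of the forest of erased cycles. Let $\operatorname{ht}(Z)$ be $|Z|$ plus the largest value of $\operatorname{ht}$ on a child of $Z$, or just $|Z|$ for a leaf. Any two nodes of $Z$ have roundtrip distance at most $|Z|$. By induction,

$$
d(\beta(Z),W_i)\le\operatorname{ht}(Z),\qquad\forall i\in J(Z).\tag{3.3}
$$

For each cycle that is not a leaf, choose one child with the largest $\operatorname{ht}$ and call it *heavy*. The other children are *light*. Following heavy children partitions the forest into descending chains. Define the charge

$$
\chi(Z)=|Z|+\sum_{Z'\text{ a light child of }Z}\operatorname{ht}(Z').
$$

For a light child $Z'$, the number $\operatorname{ht}(Z')$ is the total length of the cycles in the chain starting at $Z'$. These chains are disjoint, so

$$
\sum_Z\chi(Z)\le2M.\tag{3.4}
$$

Let $Z_1,\dots,Z_k$ be consecutive members of a chain, from the top down. Let $i\in J(Z_1)$ lie outside the interval of the heavy child of $Z_k$, if that child exists. Then

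$$
d(\beta(Z_1),W_i)\le\chi(Z_1)+\dots+\chi(Z_k).\tag{3.5}
$$

To see this, take the largest $l\le k$ with $i\in J(Z_l)$. Every node of $Z_l$ is within distance $|Z_1|+\dots+|Z_l|$ of $\beta(Z_1)$. Either $W_i$ lies on $Z_l$, or $i$ lies in the interval of a light child of $Z_l$, to which (3.3) applies.

**Step 3: Ordinary cycles.** Scan each chain from the top. On meeting an ordinary cycle $Z$ that is not yet in a group, let $s$ be its scale and put $h=B^s$. Form a group from $Z$ and the next $h-1$ members of the chain, or all remaining members if there are fewer. The groups are disjoint and contain all ordinary cycles.

Write $J(Z)=[x,y]$. We have $s\ge1$, since otherwise $(x,y)$ would be a failed test of scale 0. Let $i$ and $j$ be the first and last multiples of $h$ in $[x,y]$. Then $i<x+h$, $j>y-h$, and

$$
\Lambda B^s\ge j-i>\Lambda B^{s-1}-2B^s\ge\Lambda B^{s-1}/2.
$$

Since $Z$ is ordinary, $(i,j)$ is a test of scale $s$.

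If the chain continues below the group, then by (2.3) the interval of its next member lies in $[x+h,y-h]$. That interval contains neither $i$ nor $j$. Applying (3.5) to both positions gives

$$
gh<d(W_i,W_j)\le2\sum_{Z'\text{ in the group}}\chi(Z').
$$

The group has at most $h$ members. Summing over the groups and using (3.4), we find at most $4M/g$ ordinary cycles. □

**Lemma 4.** *For all nodes $a,b$, one can compute a family of walks of length $M$ from $a$ to $b$, each passing all tests with factor 1, with the following property. If a walk $Q$ of length $M$ from $a$ to $b$ passes all tests with factor $9^D$, then the family has a member of weight at most $w(Q)$. The computation takes $2^{O(g^{13})}n_H^{O(1)}$ arithmetic operations.*

*Proof.* **Step 1: Ports.** Let $I$ be a block of level $\ell\ge1$. A *port* of $I$ is a pair $(s,j)$ such that $j\notin I$ and some test of scale $s$ joins $j$ to an interior position of $I$. These interior positions are the *partners* of the port.

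An interior position is not a multiple of $B^\ell$, so $s<\ell$. If $s+D\le\ell$, the block of level $s+D$ containing the test would lie in $I$, which is impossible. Hence

$$
\ell-D<s<\ell.\tag{3.6}
$$

For each $s$ there are at most $\Lambda$ choices of $j$ on either side of $I$. Thus $I$ has at most $2\Lambda D$ ports, and each has at most $\Lambda$ partners.

Put $\kappa(s,\ell)=9^{\min\{D,\,s+D-\ell\}}$ for $\ell\le s+D$. Under (3.6) we have $\kappa(s,\ell-1)=9\kappa(s,\ell)$. Give the port $(s,j)$ the radius

$$
R_{s,j}=\begin{cases}3\kappa(s,\ell)\rho_s,&\text{if }j\text{ is to the right of }I,\\ \kappa(s,\ell)\rho_s,&\text{if }j\text{ is to the left of }I.\end{cases}
$$

**Step 2: The families.** For each block $I$ of level $\ell\le L$ and all nodes $a,b$, we construct a family $\mathcal F_\ell(I,a,b)$ of walks from $a$ to $b$, indexed by the positions of $I$. Each member will pass, with factor 1, all tests contained in $I$.

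At level 0 the family consists of the arc $(a,b)$, if it exists. Since $H$ has no loops, this arc passes the test between its ends.

At level $\ell\ge1$, form all concatenations from $a$ to $b$ that use one stored walk for each subblock of $I$. Those that pass all tests contained in $I$ with factor 1 are the *candidates*. Apply Lemma 1 to the candidates, with one index for each port. The node set of a port consists of the nodes at its partners, and its radius is $R_{s,j}$. The resulting subfamily is $\mathcal F_\ell(I,a,b)$. The output is $\mathcal F_L([0,M],a,b)$.

**Step 3: Correctness.** Call a test *open at level* $\ell$ if it lies in no block of that level. For a test of scale $s$, this implies $\ell<s+D$. We prove by induction that there is a walk $W^\ell$ of length $M$ from $a$ to $b$ such that:

- $w(W^\ell)\le w(Q)$;
- its restriction to each block of level $\ell$ belongs to the corresponding family;
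- it passes every test of scale $s$ that is open at level $\ell$ with factor $\kappa(s,\ell)$.

Such a walk passes all tests, open or not, with factor 1. We start with $W^0=Q$.

Given $W^{\ell-1}$, process the blocks of level $\ell$ from left to right, changing only interior positions. When a block $I$ is reached, the restriction to $I$ is still that of $W^{\ell-1}$, so it is a candidate. We replace it by the member of the subfamily supplied by Lemma 1, taking as query node for a port $(s,j)$ the current node at position $j$.

To verify the hypothesis of that lemma, consider a test between $j$ and one of its partners, and write $\kappa=\kappa(s,\ell)$. This test is also open at level $\ell-1$, so $W^{\ell-1}$ passes it with factor $9\kappa$.

- **Case 1:** $j$ is to the right of $I$. Neither node has been changed. Their distance exceeds $9\kappa\rho_s=3R_{s,j}$, and after the replacement it exceeds $3\kappa\rho_s$.
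- **Case 2:** $j$ is to the left of $I$. The node at $j$ is unchanged, or it was changed once, when this test fell under Case 1 for an earlier block. The distance therefore exceeds $3\kappa\rho_s=3R_{s,j}$, and after the replacement it exceeds $\kappa\rho_s$.

Thus each replacement is possible and does not increase the weight. At the end, every open test involving an interior position holds with factor $\kappa(s,\ell)$. The other open tests are unaffected, and $\kappa(s,\ell-1)\ge\kappa(s,\ell)$. This completes the induction, and $W^L$ is the required member of the output.

**Step 4: Complexity.** Every family has at most $S=(2\Lambda^2D+1)^{2\Lambda D}$ members. By (3.1) and the bound $\log^2(gL)=O((gL)^{1/42})$,

$$
\log_2S=O\big(g^4L^{2/3}\log^2(gL)\big)=O\big((g^{13})^{13/42}L^{29/42}\big)\le L+O(g^{13}).
$$

The last step is the weighted arithmetic–geometric mean inequality. Since $2^L=O(n_H)$, we obtain $S\le2^{O(g^{13})}n_H$. There are polynomially many families and tests. Each family is obtained from at most $n_H^{B-1}S^B$ concatenations by at most $S$ scans. As $B$ is an absolute constant, the stated bound follows. □

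*Proof of Theorem 2.* Compute the families of Lemma 4 for every $M$ with $\lambda<M\le n_H$. Consider each member $W$ with $d(W_0,W_M)<M/g$. Close it by a path with the fewest arcs from $W_M$ to $W_0$, and apply loop erasure. Return any long cycle of negative weight that appears, and report failure if none does.

Suppose that some long cycle has mean weight at most $-\varepsilon$. By Lemmas 2 and 4, one of the walks considered has $w(W)\le-\varepsilon M/2$. Its closing path has fewer than $M/g$ arcs, and each of them causes at most one further erasure. By Lemma 3, the closed walk splits into cycles of which at most $7M/g$ are short. The long cycles therefore have total weight at most

$$
-\frac{\varepsilon M}2+\frac Mg+\frac{7\lambda M}g\le-\frac{\varepsilon M}2+\frac{2\varepsilon M}5<0.
$$

Hence one of them is negative. The running time follows from Lemma 4. □

### 3.3. Checking local optimality

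The resulting test is Algorithm 1.

**Algorithm 1** Approximate check of local optimality.

**Require:** An instance of (1.1), a rational feasible flow $v$ and a rational $\varepsilon\in(0,1]$.

1. Compute $c_e$ and $\delta_e$ for all arcs.
2. Search the residual network of the mean problem for a negative cycle. **If** there is one, **return** it.
3. Run the algorithm of Theorem 1. **If** it gives a cycle with $c(C)<\delta(C)$, **return** that cycle.
4. **Otherwise** accept $v$.

**Theorem 3.** *Algorithm 1 runs within the time bound of Theorem 1. Any cycle that it returns is a descent cycle. If it accepts, then $v$ is locally optimal for the CPLNFP with arc costs*

$$
f_e(x_e)+\varepsilon\delta_e|x_e-v_e|.\tag{3.7}
$$

*In particular, it decides local optimality for (1.1) correctly unless $v$ solves the mean problem and $1/(1+\varepsilon)\le\tau(v)<1$.*

*Proof.* A cycle returned in step 2 has $c(C)<0\le\delta(C)$, and one returned in step 3 is a descent cycle by definition. If the algorithm accepts, Theorem 1 gives $\tau(v)\ge1/(1+\varepsilon)\ge1-\varepsilon$.

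The costs (3.7) have the same mean slopes at $v$ as the original ones. Their slope jumps at $v$ are multiplied by $1-\varepsilon$, and their other jumps are unchanged. They are therefore concave, and Property 1 shows that $v$ is locally optimal for them. □

### 3.4. An example to illustrate the tests

**Example 2.** Let $\lambda=2$. Take a path with $k$ edges, each traversable in both directions with weight $-1$. This is how a string of active arcs appears in $H$. At each end attach a directed cycle of $l\ge3$ arcs of weight 1. These are the only long cycles, and both are positive.

Let $W$ go along the path, around one cycle, back along the path and around the other cycle. Its weight is $2l-2k$, and it has no closed subwalk of positive length less than $l$. A rule that forbids repeated nodes within a fixed number of steps therefore admits this negative walk when $l$ is large and $k>l$.

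For positions $0\le i\le k$ and $k+l\le j\le2k+l$, however,

$$
d(W_i,W_j)=2\,|i+j-2k-l|.
$$

Thus $W$ fails any test of scale $s\ge1$ joining two such positions with $|i+j-2k-l|\le B^s$. The tests detect the return journey from nearby nodes, without recording every node visited.

## 4. Conclusion

For every fixed relative accuracy in the slope jumps, local optimality in the CPLNFP can be checked in polynomial time at any feasible flow. The hardness caused by degeneracy is therefore confined to margins close to one. The result is a statement about complexity: the degree of the polynomial in our proof is in the hundreds, and the algorithm is not practical. It remains open to obtain a small degree and to close the gap between the upper bound $2^{O(\varepsilon^{-13})}$ and the lower bound of Appendix A.

## Appendix

## A. Limits of the approximation scheme

### A.1. The dependence on the accuracy

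Hardness of the exact problem goes back to [4]. To obtain a quantitative bound, we use the standard reduction for paths with forbidden pairs [16]. The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in time $2^{o(k)}$ [17].

**Proposition 1.** *Even when $v$ is a vertex, the guarantees of Theorems 1 and 3 cannot be achieved in time polynomial in the input size and $1/\varepsilon$, unless P = NP. Under ETH, they cannot be achieved in time $2^{o(1/\varepsilon)}$ times a fixed polynomial in the input size.*

*Proof.* Take a 3-CNF formula with $k\ge1$ clauses and $l\le3k$ variables. For each occurrence $o$ of a literal, create an arc $(p_o,q_o)$ with capacity 2, flow 1 and cost $2-2|x-1|$. This arc is active, with $c=0$ and $\delta=2$. Add nodes $y_0,\dots,y_{l+k}$ and the following arcs, all with capacity 1 and flow 0.

- For variable $i$ and each truth value, list the occurrences $o_1,\dots,o_r$ made false by that value. Add $(y_{i-1},p_{o_1}),(q_{o_1},p_{o_2}),\dots,(q_{o_r},y_i)$, or just $(y_{i-1},y_i)$ if $r=0$.
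- For each occurrence $o$ in clause $j$, add $(y_{l+j-1},q_o)$ and $(p_o,y_{l+j})$.
- Add the return arc $(y_{l+k},y_0)$.

Among these arcs, those entering some $p_o$ or $q_o$ have unit cost 2, the return arc has unit cost $-1$, and the rest have cost 0. Choose the supplies to make this flow $v$ feasible. The arcs strictly between their bounds form a forest, so $v$ is a vertex. A feasible cycle through the return arc contains an arc of cost 2, so $v$ solves the mean problem.

In a feasible cycle, each active arc is immediately preceded by an arc of cost 2. Hence $c(C)<\delta(C)$ holds exactly when $C$ contains the return arc and each of its arcs of cost 2 is followed by an active arc. In that case $c(C)=\delta(C)-1$.

Such a cycle selects a truth value for every variable and crosses the active arcs of all false occurrences. It then crosses one unused active arc in every clause. It therefore exists exactly when the formula is satisfiable.

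Since $\delta(C)\le6k$, we have $\tau(v)\le1-1/(6k)$ for satisfiable formulas and $\tau(v)\ge1$ otherwise. Either guarantee with $\varepsilon=1/(7k)$ distinguishes these cases. □

### A.2. The role of the network

Definition 1 makes sense for separable concave piecewise linear costs on any polytope.

**Proposition 2.** *For polytopes with a totally unimodular constraint matrix, it is NP-hard to approximate the margin of a vertex within any fixed factor less than $17/16$.*

*Proof.* Given an undirected graph with nonempty edge set $E$, consider

$$
\min\ z-\sum_{ij\in E}|y_{ij}|\qquad\text{s.t.}\quad y_{ij}=x_i-x_j,\quad 0\le x_i\le z\le1.
$$

In the columns of $x$ and $z$, each row has at most one $1$ and at most one $-1$, and the columns of $y$ are unit vectors. The matrix is therefore totally unimodular. The origin is a vertex and solves the mean problem $\min z$.

Its margin is the largest $t$ for which $t\sum_{ij\in E}|x_i-x_j|\le1$ on the unit cube. This convex sum attains its maximum at a 0–1 vector, where it counts the edges of a cut. The margin is thus the reciprocal of the maximum cut size. That size is NP-hard to approximate within any fixed factor less than $17/16$ [18]. □
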